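\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ts}{T^*_{\alpha,\eps}}
\newcommand{\cG}{\mathcal{G}_{\alpha,\eps}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Nout}{\mathcal{N}_{\mathrm{out}}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\newcommand{\BiPR}{\textup{\texttt{BiPR}}}
\newcommand{\LPR}{\textup{\texttt{LookaheadPR}}}

\title{Instance-Optimality of PageRank Estimation\\ with Long Walks and High Accuracy}
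\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thorup and Wang showed that a bidirectional algorithm for estimating the PageRank of a vertex is instance-optimal, up to logarithmic factors, on most directed graphs. They treat the termination probability $\alpha$ and the relative error $\eps$ as constants. We ask how close to instance-optimal an algorithm can be when these parameters are small. For query complexity, we show that the best possible ratio is
\[\widetilde\Theta\bigl(1/\eps+1/\sqrt{\alpha\eps}\bigr).\]
Here the competing algorithm is always charged at least $1/\alpha$ queries, the length of one walk.

The upper bound comes from a new algorithm that steers its backward search by short forward walks. It holds on all simple $n$-vertex graphs with degrees at most $n/4$ that are not too dense; maximum degree at most $\alpha\eps n$ suffices. The classic bidirectional algorithm, in contrast, can lose a factor $\Omega(1/(\alpha\eps))$. The lower bound holds for $1/(\alpha\eps)\le n^{1/100}$, on graphs with $O(n)$ edges, and even against competitors that know the input only up to isomorphism. So instance-optimality is impossible once either parameter is polynomially small, but the loss grows only as the square root of the walk length.
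\end{abstract}

\section{Introduction}\label{sec:intro}

PageRank was proposed as a way to rank web pages~\cite{PBMW98}. Estimating it from a small part of the graph has since become a standard problem in sublinear algorithms~\cite{ALNO07,ABC08,LBGS14,LBG16,BPP23,WWWY24,TWWY26,TW25}.

Let $G=(V,E)$ be a simple directed graph with $n$ vertices and $m$ edges. Self-loops are allowed, and every vertex has an out-edge. An \emph{$\alpha$-discounted walk} stops at its current vertex with probability $\alpha$, and otherwise follows a uniformly random out-edge and repeats. We write $\pi(v,t)$ for the probability that such a walk from $v$ stops at $t$. The \emph{PageRank} of $t$ is
\[\pi(t)=\frac1n\sum_{v\in V}\pi(v,t)\ \ge\ \frac{\alpha}{n}.\]

\paragraph{Problem formulation.}
An algorithm is given $n$, parameters $\alpha,\eps\in(0,1/2]$, a target $t$, and query access to the adjacency lists of $G$. It is \emph{good} if on every instance $(G,t)$ its output lies in $(1\pm\eps)\pi(t)$ with probability at least $2/3$. Its cost $Q_A(G,t)$ is its expected number of queries. We assume throughout that $n$ is large and $\alpha\eps\ge1/n$. Asymptotic notation hides absolute constants only, and a tilde hides powers of $\log n$.

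\paragraph{The bidirectional algorithm.}
The algorithm \BiPR{} of Lofgren, Banerjee and Goel~\cite{LBG16} pushes probability mass backward from $t$, as in~\cite{ABC08}, until all residues are below a threshold $r_{\max}$. It then runs $q$ walks from random vertices and averages the residues at their endpoints. For constant $\alpha$ and $\eps$, it is optimal in the worst case~\cite{WWWY24}.

\subsection{Instance-Optimality}

Let $\OPT(G,t)$ be the infimum of $Q_A(G,t)$ over all good algorithms $A$. This includes \emph{instance-smart} algorithms, which have a guess for the input built in and only need to verify the answer. We say that a good algorithm $A$ has \emph{ratio} $c$ on a class of graphs if
\begin{equation}\label{eq:ratio}
Q_A(G,t)\le c\cdot\bigl(\OPT(G,t)+1/\alpha\bigr)
\end{equation}
for every $G$ in the class and every $t$. As in the original definition of Fagin, Lotem and Naor~\cite{FLN03}, we allow an additive term that does not depend on the instance. Ours is the length of one walk, so it can be ignored whenever $\OPT(G,t)\ge1/\alpha$.

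Thorup and Wang~\cite{TW25} proved that an adaptive version of \BiPR{} has polylogarithmic ratio, even in running time, on a class that contains all sparse graphs and almost all others. Their theorem is for constant $\alpha$ and $\eps$. Small $\alpha$ is the relevant regime when PageRank is used for graph partitioning~\cite{ACL06} or for computing stationary distributions~\cite{CKP16}, and small $\eps$ is needed to rank vertices with similar scores.

Decreasing either parameter makes the problem harder for the instance-smart algorithm too. It is therefore not clear that the ratio should grow at all. Does instance-optimality survive, and if not, how much must be lost?

\subsection{Our Contribution: The Optimal Ratio}

Let $\Delta_{\mathrm{in}}$ and $\Delta_{\mathrm{out}}$ be the maximum in- and out-degree. Define $\cG$ as the class of graphs with
\[\max\{\Delta_{\mathrm{in}},\Delta_{\mathrm{out}}\}\le n/4
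\qquad\text{and}\qquad
\min\{\Delta_{\mathrm{in}},\Delta_{\mathrm{out}},\sqrt m\}\le\alpha\eps n .\]
Membership in $\cG$ is not a promise: good algorithms must be correct on all graphs. Put
\[K=\frac1\eps+\frac1{\sqrt{\alpha\eps}}.\]

\begin{theorem}\label{thm:main}
There is a good algorithm with ratio $O(K\log^3n)$ on $\cG$. If $1/(\alpha\eps)\le n^{1/100}$, then every good algorithm has ratio $\Omega(K)$, already on the graphs in $\cG$ with at most $2n$ edges.
\end{theorem}

\paragraph{A square root on directed graphs.}
For constant $\eps$, the optimal ratio is $\widetilde\Theta(1/\sqrt\alpha)$. Thus the theorem of~\cite{TW25} cannot be extended to polynomially small $\alpha$ by any algorithm. On the other hand, knowing the graph in advance saves much less than a factor of the walk length. The lower bound stays true if the additive term in~\eqref{eq:ratio} is raised to $n^{0.49}$.

\paragraph{A new algorithm is needed.}
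Even with the best $r_{\max}$ and $q$ for the instance, \BiPR{} has ratio $\Omega(1/(\alpha\eps))$ in the same range of parameters (Proposition~\ref{prop:bipr}). For $\alpha\le\eps$, this is the square of the optimum.

\paragraph{Hiding the labels does not help.}
For estimating the mean of an array, an instance-smart algorithm also gains a factor $1/\eps$. That gain disappears if it does not know the order of the array~\cite{NRTT24}. For PageRank the corresponding restriction has almost no effect. The ratio is still $\widetilde\Omega(K)$ against competitors that know neither the vertex labels nor the order of the lists (Theorem~\ref{thm:oblivious}).

\paragraph{Scope.}
Our bounds count queries. The algorithm runs in polynomial time, but we do not claim that its time is close to its number of queries. We also do not determine the best purely multiplicative guarantee on instances with $\OPT(G,t)\ll1/\alpha$.

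\subsection{Other Related Work}

\paragraph{Instance-optimal graph search.}
Besides~\cite{TW25}, the closest work is that of Bertram, Jensen, Thorup, Wang and Yan~\cite{BJT26}. They extend instance-optimality to the estimation of $\pi(s,t)$, and they improve the dependence in~\cite{TW25} on the number of vertices of degree close to $n$. They also keep $\alpha$ and $\eps$ constant. Their impossibility result concerns dense graphs, while ours holds on sparse ones. For shortest paths, see~\cite{HHR25}.

\paragraph{Small termination probability.}
Cui, Wei and Yang~\cite{CWY26} determine the worst-case query complexity of estimating $\pi(s,t)$ on undirected graphs for nonconstant $\alpha$. They also give a push algorithm with a $1/\sqrt\alpha$ dependence, whose analysis uses reversibility. Our square root has a different source, described in Section~\ref{sec:intuition}.

\paragraph{Order-oblivious competitors.}
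This relaxation is due to Afshani, Barbay and Chan~\cite{ABC17}. In query complexity it is studied under the name of unlabeled certificates~\cite{GKN20,BGN23}.

\subsection{Techniques: Instance Complexity Analysis}

Following~\cite{TW25}, let
\[V_r=\{v\in V:\pi(v,t)\ge r\},\qquad T_r=\sum_{v\in V_r}(1+\din(v)).\]
A long walk may cost anything between $0$ and about $1/\alpha$ new queries, so we need a finer measure of forward work than the number of walks. Let $\varphi(e)$ be the probability that a discounted walk from a uniformly random vertex traverses the edge $e$. Define
\[F(x)=\sum_{e\in E}\min\{1,x\varphi(e)\},\qquad
\Ts=\max_{r\in(0,1]}\min\Bigl\{T_r,\ F\Bigl(\frac{r}{\eps\pi(t)}\Bigr)\Bigr\}.\]
In expectation, $x$ walks traverse at most $F(x)$ distinct edges. A similar truncated sum is used in~\cite{BJT26}. For constant parameters, $\Ts$ is within a constant factor of the quantity $T^*$ of~\cite{TW25}. On $\cG$, we show that $\OPT+1/\alpha=\widetilde\Omega(\Ts)$ and that our algorithm makes $\widetilde O(K(\Ts+1/\alpha))$ queries.

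\subsection{Intuition for $K$ in the Upper and Lower Bounds}\label{sec:intuition}

Suppose that we have searched backward from $t$. For a vertex $u$ on the frontier of the search, we know the probability of going from $u$ to $t$ through the explored region. But $\pi(u,t)$ may be $1/\alpha$ times larger than all these probabilities, since a walk that misses the region can return to the frontier and try again.

Our algorithm looks $\ell$ steps ahead from every frontier vertex. This multiplies the cost of the backward search by $\ell$, and it reduces the uncertainty from $1/\alpha$ to $1/(\alpha\ell)$. The remaining uncertainty is paid for with extra Monte Carlo walks. So is a factor $1/\eps$, the usual gap between estimating a mean and verifying it. The total loss is $\ell+1/(\alpha\eps\ell)$, whose minimum over $\ell\le1/\alpha$ is $\Theta(K)$.

To see why looking ahead cannot be made cheaper, take about $K$ frontier vertices that all point to the same large bundle of paths of length $K$. An instance-smart algorithm checks a few random edges of each vertex and follows a few random paths, for a total of $O(K)$ queries. A general algorithm cannot tell that the bundle is shared, because its samples do not collide. It has to follow a path for each vertex, which takes $K^2$ queries.

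\section{Preliminaries}

\paragraph{Query model.}
We use the adjacency-list model of~\cite{TW25}. The vertices are labeled $1,\dots,n$, and the lists are in arbitrary order. For any vertex, an algorithm may ask for its in-degree, its out-degree, its $i$-th in-neighbor or its $i$-th out-neighbor. A random vertex is obtained by drawing a random label. Algorithms remember the answers, so no query is made twice. A query \emph{touches} the vertex at which it is made. A neighbor query also touches the vertex returned and the corresponding edge.

\paragraph{Notations.}
A \emph{walk} is $\alpha$-discounted unless we say otherwise. We write it as $v_0,\dots,v_\tau$, and we write $\E_v$ for expectation given $v_0=v$. Without a subscript, $v_0$ is uniform. Subscripts on $\pi$ indicate the graph. The function $F$ is nondecreasing and subadditive, and
\begin{equation}\label{eq:F}
F(x)\le x/\alpha,\qquad F(cx)\le cF(x)\quad\text{for }c\ge1.
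\end{equation}

\paragraph{Paper organization.}
Section~\ref{sec:lower} bounds $\OPT$ from below on each instance. Section~\ref{sec:upper} gives the algorithm and proves the first half of Theorem~\ref{thm:main}. Section~\ref{sec:smart} proves the second half, and Section~\ref{sec:oblivious} extends it to order-oblivious competitors.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If all in- and out-degrees of $G$ are at most $n/4$, then for every target $t$,
\[\OPT(G,t)+1/\alpha=\Omega\bigl(\min\{\Ts,\ n/\log n\}\bigr).\]
\end{theorem}

As in~\cite{TW25}, we rewire rarely visited parts of the graph so that they feed a rarely visited entrance to $V_r$. Two things are different. We capture walks anywhere along their way, and not only where they start. We also choose the entrance so that no factor depending on $\alpha$ is lost.

\subsection{Some technical lemmas}

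\begin{lemma}\label{lem:redirect}
Let $y$ be a vertex, and let $C$ be a set of edges $(u,v)$ that all satisfy $\pi(v,t)\le\pi(y,t)$. Suppose that a walk taking an edge of $C$ is led, instead of to $v$, through two auxiliary vertices and then to $y$. Then a walk from $y$ still stops at $t$ with probability $\pi'\ge\pi(y,t)/3$.
\end{lemma}
\begin{proof}
For a walk from $y$, let $a$ be the probability of stopping at $t$ without using $C$, and let $b\le1-\alpha$ be the probability of using $C$. Then $\pi(y,t)\le a+b\,\pi(y,t)$ and $\pi'=a+b(1-\alpha)^2\pi'$. Hence
\[\pi'\ge\frac{(1-b)\,\pi(y,t)}{1-b+2\alpha}\ge\frac{\pi(y,t)}3.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:moment}
Let $Z$ be the number of distinct edges from a fixed set that a walk traverses. If $0\le\lambda\le\alpha/2$, then $\E[1-(1-\lambda)^Z]\ge\lambda\E[Z]/2$.
\end{lemma}
\begin{proof}
Each time the walk traverses a new edge of the set, its expected number of remaining steps is at most $1/\alpha$. So $\E\binom Z2\le\E[Z]/\alpha$. Now use $1-(1-\lambda)^Z\ge\lambda Z-\lambda^2\binom Z2$.
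\end{proof}

\subsection{Basic Structures in the Graph}

Fix a good algorithm $A$ and let $Q=Q_A(G,t)+1/\alpha$. We may assume that $Q\le cn/\log n$ for a small constant $c$, and we must show that $\Ts=O(Q)$.

For a vertex or edge $z$, let $p(z)$ be the probability that $A$ touches $z$ on $(G,t)$. These probabilities sum to at most $3Q$. Call $z$ \emph{heavy} if $p(z)>1/10$ or $z=t$, and \emph{light} otherwise. At most $31Q$ vertices and edges are heavy.

A vertex is \emph{open} if it is light or has a light in-edge. Let $y$ be an open vertex that maximizes $\pi(y,t)$, and put $r_0=\pi(y,t)$. Let $\xi=y$ if $y$ is light, and otherwise let $\xi$ be a light in-edge of $y$. For $r>r_0$, no vertex of $V_r$ is open, so
\begin{equation}\label{eq:back}
T_r\le31Q\qquad\text{for all }r>r_0.
\end{equation}

Let $\lambda=1/(240Q)$, which is at most $\alpha/2$. Independently, put each light vertex other than $y$ into $\Win$ with probability $\lambda$, into $\Wout$ with probability $\lambda$, and otherwise into neither. Put each light edge into $X$ independently with probability $\lambda$. Write $W=\Win\cup\Wout$. An edge is \emph{cut} if it is in $X$, is incident to $W$, or equals $\xi$. The outcome is \emph{admissible} if
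\begin{enumerate}[label=(\alph*)]
\item $\sum_{z\in W\cup X}p(z)\le1/5$, and
\item $|\Win|,|\Wout|\ge0.9\lambda n$, and every vertex outside $W$ has at most $0.8\lambda n$ cut in-edges and at most $0.8\lambda n$ cut out-edges.
\end{enumerate}
Given the outcome, let $P$ be the probability that a walk in $G$ from a uniform vertex starts outside $W$ and traverses a cut edge. Let $Z$ be the number of distinct light edges on such a walk.

\begin{lemma}\label{lem:admissible}
If $\E[Z]>0$, then some admissible outcome has $P\ge\lambda\E[Z]/8$.
\end{lemma}
\begin{proof}
Fix a walk with distinct light edges $e_1,\dots,e_Z$. Let $\mathcal E_j$ be the event that its start is outside $W$, that $e_1,\dots,e_{j-1}\notin X$, and that $e_j\in X$. These events are disjoint, and their total probability is at least $(1-2\lambda)(1-(1-\lambda)^Z)$.

Condition on $\mathcal E_j$. The remaining choices stay independent. The edge $e_j$ adds at most $1/10$ to the sum in (a), and the rest of the sum has expectation at most $2\lambda\cdot3Q=1/40$. So (a) fails with probability at most $1/4$.

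For (b), both sizes have expectation at least $0.99\lambda n$. Consider the out-edges of a vertex outside $W$. They have distinct heads, so they are cut independently. Apart from $e_j$ and $\xi$, each is cut with probability at most $3\lambda$. The expected number cut is thus at most $0.75\lambda n+2$, and the same holds for in-edges. Since $\lambda n\ge(\log n)/(240c)$, Chernoff and union bounds show that (b) fails with probability at most $1/4$ when $c$ is small.

Hence the outcome is admissible with probability at least $1/2$ given $\mathcal E_j$. Averaging over the walk and using Lemma~\ref{lem:moment} gives $\E[P\cdot\mathbf 1_{\text{admissible}}]\ge\lambda\E[Z]/8$.
\end{proof}

\subsection{Constructing $G^-$ and $G^+$}

Suppose that $\E[Z]>0$. Fix the outcome from Lemma~\ref{lem:admissible} and a vertex $x^*\in\Wout$. Delete all cut edges, and fill the vacated positions in the lists of the vertices outside $W$ as follows.
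\begin{itemize}
\item Add the edge $(x^*,y)$. If $\xi$ is an edge, the new edge takes its position in the in-list of $y$. If $\xi=y$, it is appended to that list.
\item Fill the other vacated positions of each in-list with distinct vertices of $\Wout\setminus\{x^*\}$.
\item Fill the vacated positions of each out-list with distinct vertices of $\Win$.
\end{itemize}
By (b), this is possible without parallel edges. Give each vertex of $\Wout\setminus\{x^*\}$ a self-loop. Finally, give each $w\in\Win$ a single out-edge. In $G^-$ this edge is a self-loop, and in $G^+$ it is $(w,x^*)$.

\begin{lemma}\label{lem:gap}
$Pr_0/12\le\pi_{G^+}(t)-\pi_{G^-}(t)\le6\eps\,\pi_G(t)$.
\end{lemma}
\begin{proof}
Let $C$ be the set of cut edges whose tail is outside $W$. Each of them is light or has a light head, so its head is open. A walk from $y$ in $G^+$ behaves as in $G$, except that edges of $C$ lead through $\Win$ and $x^*$ to $y$. By Lemma~\ref{lem:redirect}, $\pi_{G^+}(y,t)\ge r_0/3$. So each $w\in\Win$ has $\pi_{G^+}(w,t)\ge r_0/12$, whereas $\pi_{G^-}(w,t)=0$. Walks in $G^-$ and $G^+$ agree until they reach $\Win$, which happens with probability at least $P$. This proves the first inequality.

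A query that touches nothing in $W\cup X\cup\{\xi\}$ has the same answer in all three graphs. By (a), the run of $A$ on $G$ makes only such queries with probability at least $0.7$. Since $0.7>2/3$, some output is correct for both $G$ and $G^+$, and some output is correct for both $G$ and $G^-$. Therefore
\[\pi_{G^+}(t)-\pi_{G^-}(t)\le\Bigl(\frac{1+\eps}{1-\eps}-\frac{1-\eps}{1+\eps}\Bigr)\pi_G(t)\le6\eps\,\pi_G(t).\qedhere\]
\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $x_0=r_0/(\eps\pi(t))$. Lemmas~\ref{lem:admissible} and~\ref{lem:gap} give $x_0\E[Z]\le576/\lambda=O(Q)$, which also holds if $\E[Z]=0$. Since $\E[Z]$ is the sum of $\varphi(e)$ over the light edges,
\[F(x_0)\le31Q+x_0\E[Z]=O(Q).\]
This bounds the minimum in the definition of $\Ts$ for $r\le r_0$, and~\eqref{eq:back} bounds it for $r>r_0$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

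\begin{theorem}\label{thm:upper}
There is an algorithm that, on every instance, returns a value in $(1\pm\eps)\pi(t)$ with probability at least $1-n^{-3}$ and makes $O\bigl(K\log^2n\cdot(\Ts+1/\alpha)\bigr)$ queries in expectation.
\end{theorem}

\subsection{Review of Bidirectional Estimation}

To \emph{explore} a vertex is to read its in-list and the out-degrees of its in-neighbors. For an explored set $S$, the \emph{frontier} $\partial S$ consists of the vertices outside $S$ that equal $t$ or have an edge into $S$. Let $g_S(v)$ be the probability that a walk from $v$ stops at $t$ and has $v_1,\dots,v_\tau\in S$. It is the unique solution of
\begin{equation}\label{eq:g}
g_S(v)=\alpha\mathbf 1[v=t]+\frac{1-\alpha}{\dout(v)}\sum_{w\in\Nout(v)\cap S}g_S(w),
\end{equation}
where $\Nout(v)$ is the set of out-neighbors of $v$. So $g_S$ can be computed without further queries.

Define the \emph{reward} $\rho_S(v)$ to be $g_S(v)$ for $v\notin S$ and $0$ for $v\in S$. It vanishes outside $\partial S$. A walk collects the total reward $Y_S=\sum_{i=0}^\tau\rho_S(v_i)$. Splitting the walks that stop at $t$ by the last time they are outside $S$ gives
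\begin{equation}\label{eq:invariant}
\pi(v,t)=\mathbf 1[v\in S]\,g_S(v)+\E_v[Y_S],
\qquad
\pi(t)=\frac1n\sum_{v\in S}g_S(v)+\E[Y_S].
\end{equation}
This is the invariant of~\cite{ABC08} after pushing to convergence inside $S$; see also~\cite{BPP23,CWY26}. Collecting reward along the whole walk is the complete-path method of~\cite{ALNO07}.

Suppose that $\E_v[Y_S]\le R$ for all $v$. Since $Y_S^2\le2\sum_i\rho_S(v_i)\sum_{j\ge i}\rho_S(v_j)$, the Markov property yields the classical moment bound~\cite{Kha59}
\begin{equation}\label{eq:var}
\E[Y_S^2]\le2R\,\E[Y_S]\le2R\,\pi(t).
\end{equation}
What is new in our algorithm is how it chooses $S$ and certifies a value of $R$.

\subsection{Our Algorithm}

Let $\ell=\lfloor\min\{1/\alpha,1/\sqrt{\alpha\eps}\}\rfloor$, so that $\ell+1/(\alpha\eps\ell)=O(K)$. Let $k=\lceil50\ln n\rceil$. A \emph{probe} from $u$ is an undiscounted random walk $u=v_0,\dots,v_{\ell-1}$. Its \emph{score} is $\sum_{i<\ell}\rho_S(v_i)$. Given a parameter $r$, the probe is \emph{rich} if its score is at least $16r$. Probes are drawn once and stored, and their scores are recomputed as $S$ grows.

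\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\LPR(t,r)$}
$S\gets\emptyset$; draw $k$ probes from $t$\;
\While{\textup{some $u\in\partial S$ has at least $k/2$ rich probes}}{
explore the smallest such $u$ and add it to $S$\;
draw $k$ probes from each vertex that is new in $\partial S$\;
}
$R\gets128r/(\alpha\ell)$; create $k$ empty batches of walks\;
\For{$\gamma=1,1/2,1/4,\dots$}{
extend each batch to $\lceil8R/(\eps^2\gamma)\rceil$ independent walks from uniform vertices\;
$\hat\pi\gets\frac1n\sum_{v\in S}g_S(v)+{}$the median of the $k$ batch averages of $Y_S$\;
\lIf{$\hat\pi\ge2\gamma$ \textup{or} $\gamma\le\alpha/n$}{\Return $\hat\pi$}
}
\end{algorithm}

The full algorithm runs an independent copy of $\LPR(t,2^{-j})$ for each integer $j$ with $-1\le j\le J$, where $J=\lceil\log_2(n/(\alpha\eps))\rceil$. The copies take turns making one query each, and the first value returned is the output.

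\subsection{Analysis}

\subsubsection{The backward search}

Let $\sigma_S(u)$ be the probability that a fresh probe from $u$ is rich.

\begin{lemma}\label{lem:probe}
For every set $S$ the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sigma_S(u)\ge1/4$, then $u\in V_r$.
\item If $\sigma_S(u)\le3/4$ for all $u\in\partial S$, then $\E_v[Y_S]\le128r/(\alpha\ell)$ for all $v\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), a probe from $u$ has expected score at least $4r$. As $\ell\le1/\alpha$ and $\alpha\le1/2$, we have $(1-\alpha)^\ell\ge1/4$. By~\eqref{eq:invariant}, $\pi(u,t)\ge\E_u[Y_S]\ge r$.

For (ii), let $\mu$ be the largest expected score of a probe from any vertex, and assume $\mu>0$. A probe scores nothing before it reaches the frontier, so the maximum is attained at some $u\in\partial S$. Split a rich probe from $u$ just before the vertex at which its score first reaches $16r$. The first part scores less than $16r$. By the Markov property, the second part has expected score at most $\mu$. A probe that is not rich scores less than $16r$ in total. Hence $\mu\le16r+\frac34\mu$, that is, $\mu\le64r$.

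Now divide a discounted walk into blocks of $\ell$ vertices. Since $\alpha\ell\le1$,
\[\E_v[Y_S]\le\sum_{j\ge0}(1-\alpha)^{j\ell}\mu\le\frac{\mu}{1-e^{-\alpha\ell}}\le\frac{2\mu}{\alpha\ell}.\qedhere\]
\end{proof}

The set $S$ depends on the stored probes, so we must justify reusing them.

\begin{lemma}\label{lem:reuse}
With probability $1-O(n^{-4})$, the while loop ends with $S\subseteq V_r$ and with $\E_v[Y_S]\le R$ for all $v$.
\end{lemma}
\begin{proof}
Imagine that the probes of all vertices are drawn in advance. For a vertex $u$, consider the variant of the loop that is never allowed to select $u$. It passes through at most $n$ sets, and these are independent of the probes from $u$. The real loop agrees with the variant until it selects $u$. So every set $S\not\ni u$ that occurs in the real loop is among these sets.

For each of them, Hoeffding's inequality shows that the fraction of rich probes from $u$ is within $1/4$ of $\sigma_S(u)$, except with probability $2e^{-k/8}\le2n^{-6}$. Take a union bound over the at most $n^2$ pairs $(u,S)$. Then Lemma~\ref{lem:probe}(i) applies to every selected vertex, and Lemma~\ref{lem:probe}(ii) applies to the final set.
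\end{proof}

\subsubsection{Goodness and efficiency}

\begin{lemma}\label{lem:copy}
$\LPR(t,r)$ returns a value in $(1\pm\eps)\pi(t)$ with probability $1-O(n^{-4})$. Its expected number of queries is
\[O\Bigl(K\log n\cdot\Bigl(T_r+F\Bigl(\frac r{\eps\pi(t)}\Bigr)+\frac1\alpha\Bigr)\Bigr).\]
\end{lemma}
\begin{proof}
Assume the conclusion of Lemma~\ref{lem:reuse}. By~\eqref{eq:var}, a batch average in round $\gamma$ has variance at most $\eps^2\gamma\pi(t)/4$. Chebyshev's and Hoeffding's inequalities give
\[|\hat\pi-\pi(t)|\le\eps\sqrt{\gamma\pi(t)}\]
except with probability $n^{-6}$. Assume that this holds in all $O(\log n)$ rounds. If $\gamma>\pi(t)$, then $\hat\pi<2\gamma$ and $\gamma>\alpha/n$, so the algorithm continues. It therefore returns with $\gamma\le\pi(t)$, and its error is at most $\eps\pi(t)$. If $\gamma\le\pi(t)/4$, then $\hat\pi\ge2\gamma$. So the last round has $\gamma>\pi(t)/8$.

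Exploring $S\subseteq V_r$ takes $O(T_r)$ queries. At most $1+T_r$ vertices ever lie on the frontier, and their probes take $O(k\ell(1+T_r))$ queries. Each batch uses at most its first $N_0=\lceil64R/(\eps^2\pi(t))\rceil$ walks, and a traversed edge costs at most two queries. By subadditivity and~\eqref{eq:F}, the expected cost of these walks is at most
\[2F(kN_0)=O\Bigl(\frac k\alpha+\frac{k}{\alpha\eps\ell}\,F\Bigl(\frac r{\eps\pi(t)}\Bigr)\Bigr).\]
There are only $O(n^2)$ distinct queries, so the failure events add $o(1)$ to the expectation.
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-n^{-3}$, all $O(\log n)$ copies would return a correct value. Let $j\le J$ be the largest index for which $r=2^{-j}$ satisfies $T_r\le\Ts$. It exists because $T_2=0$. If $j=J$, then $r\le\eps\pi(t)$, and so $F(r/(\eps\pi(t)))\le1/\alpha$. Otherwise $T_{r/2}>\Ts$. The definition of $\Ts$ then forces $F(r/(2\eps\pi(t)))\le\Ts$, and so $F(r/(\eps\pi(t)))\le2\Ts$. In both cases copy $j$ makes $O(K\log n\cdot(\Ts+1/\alpha))$ expected queries. Taking turns multiplies this by $O(\log n)$.
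\end{proof}

\subsubsection{Instance-optimality}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, it suffices to show that $\Ts=O(n)$ on $\cG$. Let $D=\min\{\Delta_{\mathrm{in}},\Delta_{\mathrm{out}},\sqrt m\}$. We recall an estimate from~\cite{WWWY24}:
\[\sum_v\din(v)\,\pi(v,t)=\sum_u\sum_{v\in\Nout(u)}\pi(v,t)\le3Dn\pi(t).\]
For $\Delta_{\mathrm{in}}$ this is immediate. For $\Delta_{\mathrm{out}}$, the inner sum is at most $2\dout(u)\pi(u,t)$. For $\sqrt m$, use this bound when $\dout(u)\le\sqrt m$, and use the bound $n\pi(t)$ for the at most $\sqrt m$ other vertices $u$.

It follows that $T_r\le4Dn\pi(t)/r$. By~\eqref{eq:F}, $F(r/(\eps\pi(t)))\le r/(\alpha\eps\pi(t))$. The smaller of the two is at most $2\sqrt{Dn/(\alpha\eps)}\le2n$.
\end{proof}

\section{Instance-Smart Algorithms for Sparse Graphs}\label{sec:smart}

In this section and the next, we assume that $1/(\alpha\eps)\le n^{1/100}$. The following theorem implies the lower bound in Theorem~\ref{thm:main}.

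\begin{theorem}\label{thm:hard}
There are a number $N\ge n^{0.49}$ and a family of instances in $\cG$, each with at most $2n$ edges, with the following properties. Every instance in the family has $\OPT=O(N)$. Every good algorithm makes $\Omega(KN)$ expected queries on some instance in the family.
\end{theorem}

\subsection{Verifying a Guess}

Let $G$ be a guess and $H$ the actual input, with the same vertex set and target. An edge $(v,w)$ of $H$ is \emph{foreign} if it is not an edge of $G$, or if $v$ has different out-degrees in the two graphs. An algorithm that knows $G$ recognizes a foreign edge when it traverses one.

\begin{lemma}\label{lem:audit}
Suppose that each vertex of $S$ has the same in-neighbors in $G$ and $H$, and that these in-neighbors have the same out-degrees in both. Suppose also that $\E_v[Y_S]\le R$ for all $v$ in both graphs. If a walk in $H$ from a uniform vertex traverses a foreign edge with probability $\eta\le\eps\pi_G(t)/(2R)$, then $\pi_G(t)\in(1\pm\eps)\pi_H(t)$.
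\end{lemma}
\begin{proof}
By~\eqref{eq:g}, the two graphs have the same $g_S$ and $\rho_S$. An edge that is not foreign has the same transition probability in both. So the two walks can be coupled to agree until the walk in $H$ takes a foreign edge. After that step, each collects an expected reward in $[0,R]$. By~\eqref{eq:invariant}, $|\pi_H(t)-\pi_G(t)|\le\eta R\le\eps\pi_G(t)/2$. In particular $\pi_G(t)\le2\pi_H(t)$, and the claim follows.
\end{proof}

Our instance-smart algorithms test the hypotheses of this lemma. If the tests pass, they output $\pi_G(t)$, and otherwise they read the whole input. The bound on $\eta$ is tested by running $\lceil4R/(\eps\pi_G(t))\rceil$ walks and rejecting on any foreign edge. If the bound is false, this test passes with probability at most $e^{-2}<1/3$. We first apply the lemma to \BiPR.

\begin{proposition}\label{prop:bipr}
Some instance in $\cG$ with $n$ edges has $\OPT=O(\sqrt{\alpha n})$, while \BiPR{} makes $\Omega(\sqrt{\alpha n}/(\alpha\eps))$ expected queries on it for all $r_{\max}$ and $q$ that give a correct estimate with probability at least $2/3$.
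\end{proposition}
\begin{proof}
Let $d=\lceil\sqrt{n/\alpha}/\eps\rceil$ vertices point to $t$, and let $t$ point to a further vertex $z$. All other vertices, including $z$, have only a self-loop as out-edge. Then $\pi(t)=\Theta(\alpha d/n)$. An instance-smart algorithm checks the out-lists of $t$ and $z$, and uses Lemma~\ref{lem:audit} with $S=\emptyset$ and $R=\alpha$. It needs $O(n/(\eps d))=O(\sqrt{\alpha n})$ walks, each costing $O(1)$ queries.

If \BiPR{} pushes $t$, it makes $d$ queries. Otherwise its estimate is $B/q$, where $B$ is binomial with mean $\nu=q\pi(t)$. Each positive value of $B$ has probability at most $\min\{1/2,O(\nu^{-1/2})\}$, and at most $1+2\eps\nu$ values are correct. Success probability $2/3$ thus requires $\nu=\Omega(1/\eps^2)$, that is, $q=\Omega(d)$. These walks query $\Omega(d)$ distinct start vertices in expectation.
\end{proof}

\subsection{The Hard Instances}

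Set
\[L=\lceil K\rceil,\quad
\kappa=\max\Bigl\{1,\Bigl\lfloor\frac1{288\eps^2}\Bigr\rfloor\Bigr\},\quad
M=\lceil n^{0.1}\rceil,\quad
N=L\Bigl\lfloor\sqrt{n\kappa/L^3}\Bigr\rfloor,\quad
s=\Bigl\lceil\frac{100N}\kappa\Bigr\rceil.\]
Then $4\le L\le2n^{0.01}$, $\kappa\le n^{0.02}$, $N^2=\Theta(n\kappa/L)$ and $n^{0.49}\le N\le n^{0.51}$. The graph depends on bits $b_1,\dots,b_\kappa$ and consists of the following parts.
\begin{itemize}
\item \textbf{Ports.} The target $t$ has a self-loop. There are $N$ \emph{ports}, in groups of $L$. Each port $u$ lies on its own path $x_u\to y_u\to u\to t$. There are also $M-1$ \emph{broadcasters}, each with an edge to every $y_u$. The ports $u_1,\dots,u_\kappa$, from distinct groups, are \emph{special}, and the others are \emph{ordinary}.
\item \textbf{Bundles.} A \emph{track} is a directed path on $L$ vertices, and a \emph{bundle} consists of $M$ disjoint tracks. Each group has a common bundle, whose tracks end in self-loops. Each ordinary port points to the first vertex of every track in the common bundle of its group.
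\item \textbf{Hubs.} The special port $u_i$ points instead to the first vertex of every track in a private bundle. The last vertices of these tracks point to a \emph{hub} $h_i$, which points to $x_{u_i}$.
\item \textbf{Pads.} The in-degree of the first vertex of each track is raised to exactly $M$ by new vertices with no other edges. These \emph{pads} count as part of the bundle.
\item \textbf{Farms.} Farm $i$ has $5s$ vertices. The first $s$ point to $h_i$. The other $4s$ point to $h_i$ if $b_i=1$, and have self-loops if $b_i=0$.
\end{itemize}
These parts use $O(NM^2)=O(n^{0.71})$ vertices. The remaining vertices are \emph{idle} and have only a self-loop. There are at most $n+2NM\le2n$ edges, and all degrees are $O(n^{0.51})$. So the graph lies in $\cG$. Put $\rho_0=(1-\alpha)/(M+1)$ and $|b|=\sum_ib_i$.

\begin{lemma}\label{lem:value}
There are $\theta>0$ and $a\in[\kappa/4,\kappa/2)$, depending only on $n,\alpha,\eps$, such that $\pi(t)=\theta(a+|b|)$. Moreover, $\rho_0/(\eps\pi(t))=O(N)$.
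\end{lemma}
\begin{proof}
An ordinary port $u$ has $\pi(u,t)=\rho_0$. For a special port, $\beta=\pi(u_i,t)$ satisfies
\[\beta=\rho_0+\frac M{M+1}(1-\alpha)^{L+4}\beta.\]
Since $1/M\le\alpha$, we get $\beta/\rho_0\ge\max\{1,1/(3\alpha L)\}$. This is $\Omega(\eps L)$, because $L\le3/\eps$ or $L\le3/\sqrt{\alpha\eps}$.

A farm vertex that points to its hub contributes $\beta'=(1-\alpha)^4\beta\ge\beta/16$ to $n\pi(t)$. Outside the farms, $3N+O(\kappa M^2)$ vertices can reach $t$. Each contributes at most $\beta$, except for $t$, which contributes $1\le2(M+1)\beta$. Their total contribution $\beta_0$ does not depend on the bits or on the choice of special ports, and $\beta_0\le4N\beta<\kappa s\beta'$. Now $n\pi(t)=\beta_0+s\beta'(\kappa+4|b|)$ has the claimed form.

In particular, $n\pi(t)=\Omega(N\beta)=\Omega(N\eps L\rho_0)$. Hence $\rho_0/(\eps\pi(t))=O(n\kappa/(LN))=O(N)$.
\end{proof}

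\subsection{The Instance-Smart Algorithm}

\begin{lemma}\label{lem:easy}
Every graph $G$ of the above form has $\OPT(G,t)=O(N)$.
\end{lemma}
\begin{proof}
Let $S$ consist of $t$ and all vertices that can reach a special port. Then $\sum_{v\in S}(1+\din(v))=O(N+\kappa M^2+\kappa s)=O(N)$. The frontier is the set of ordinary ports, and each has reward $\rho_0$. No walk in $G$ visits the frontier twice. On input $H$, the algorithm makes three tests, rejecting on any mismatch or foreign edge.
\begin{enumerate}
\item Explore $S$, and compare the sets of in-neighbors and their out-degrees with those in $G$.
\item Sample four out-edges of each ordinary port. For each group, run four walks, each from the first vertex of a uniformly random track of its common bundle.
\item Test the bound on $\eta$ in Lemma~\ref{lem:audit}, with $R=2\rho_0$.
\end{enumerate}
Suppose that $H$ passes with probability above $1/3$. Then it passes the first test, and the bound on $\eta$ holds. Since $(3/4)^4<1/3$, each trial in the second test finds a foreign edge with probability at most $1/4$.

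Consider a walk in $H$ from an ordinary port. Its first edge is foreign with probability at most $1/4$. Otherwise it goes to $t$, where it stays, or to a track of the common bundle, each with probability at most $1/(M+1)$. So it uses a foreign edge with probability at most $1/2$ in total. It cannot return to the frontier without one. Every walk in $H$ therefore visits the frontier at most twice in expectation, and Lemma~\ref{lem:audit} shows that $\pi_G(t)$ is a correct output. Thus the algorithm is good.

On input $G$, all tests pass. The first costs $O(N)$ queries, and the second costs $O(N+(N/L)\cdot L)=O(N)$. The third runs $O(N)$ walks by Lemma~\ref{lem:value}. Each costs $O(1)$ expected queries, because fewer than $\alpha n$ vertices are not idle.
\end{proof}

\subsection{Hardness for a General Algorithm}

We draw a random instance. The bits are uniform, and the special ports are uniform subject to lying in distinct groups. The target, the ports, the vertices $y_u$ and the broadcasters have fixed labels. All other vertices are \emph{hidden}, and they receive the remaining labels in uniformly random order. The lists are ordered independently and uniformly, except that $t$ comes first in the out-list of each port. An algorithm \emph{uncovers} $i$ if it touches $h_i$ or a vertex of farm $i$.

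\begin{lemma}\label{lem:uncover}
There is a constant $c>0$ such that, for each $i$, a deterministic algorithm making at most $q=cLN$ queries uncovers $i$ with probability at most $1/100$.
\end{lemma}
\begin{proof}
Fix the bits and the other special ports. Then $u_i$ is uniform among at least $N/2$ candidates. Let \emph{world $u$} be the random instance with $u_i=u$. Let \emph{world $0$} be built in the same way, but without the $i$-th special port and its private bundle, hub and farm. World $0$ does not depend on $u$.

\emph{Where the worlds differ.} Fix a candidate $u$, and let $\Gamma$ be its group. In both worlds, let $U$ contain the common bundle of $\Gamma$ and the vertices $x_w$ for $w\in\Gamma$. In world $u$, add to $U$ the private bundle, hub and farm of $u$. In world $0$, add enough idle vertices to reach the same size. Then $|U|\le6s$, and the two graphs are identical outside $U$. The only edges between $U$ and the rest go from ports in $\Gamma$ to tracks, or from $x_w$ to $y_w$ with $w\in\Gamma$.

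Call a query \emph{local} if it is made at a previously touched vertex of $U$, or at $w$ or $y_w$ with $w\in\Gamma$. A track is \emph{entered from $w$} if its first vertex is first touched as the answer to a query at the port $w$. We \emph{halt} a run once it has made $L^2$ local queries, or has touched the last vertex of a track entered from $u$. An \emph{accident} is any of the following events up to that time.
\begin{enumerate}[label=(\arabic*)]
\item A query is made at a previously untouched vertex of $U$.
\item An in-neighbor query at $y_w$, with $w\in\Gamma$, returns $x_w$.
\item An in-neighbor query at the first vertex of a track in $U$ returns a port.
\item An out-neighbor query at a port in $\Gamma$ returns a previously touched track vertex.
\end{enumerate}
In world $u$, the algorithm cannot uncover $i$ before an accident or a halt. Indeed, without an accident it can move from outside $U$ to the hub only along a whole private track, and it can reach the farm only from the hub.

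\emph{Accidents are rare.} Reveal labels and list entries only when they are needed. An untouched label then belongs to a uniformly random untouched hidden vertex, of which there are at least $n/2$. So each query causes (1) with probability at most $2|U|/n$. Likewise, an unread list position holds a uniformly random unread entry of that list. The lists in (2)--(4) have $M$ randomly ordered entries. At most $L^2$ of them have been read, and at most $L^2$ would cause an accident. In either world, an accident therefore has probability at most
\[\delta=\frac{2q|U|}n+\frac{L^4}{M-L^2}=O\Bigl(\frac{cLN^2}{\kappa n}\Bigr)+o(1)=O(c)+o(1).\]

\emph{Coupling the worlds.} The \emph{history} of a run consists of its queries and answers, together with the identities of the touched vertices outside $U$. Consider a history with no accident and no halt. Its touched vertices in $U$ are initial segments of entered tracks and some of their pads. Given that the next query causes no accident, the extended history has the same distribution in both worlds:
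\begin{itemize}
\item A query that is not local concerns only the common part of the two graphs.
\item A port in $\Gamma$ has the same degrees and the same in-neighbor in both worlds. Its out-neighbor queries return $t$ at the first position and a fresh label elsewhere.
\item A vertex $y_w$ has the same degrees and the same out-neighbor in both worlds. Its in-neighbor queries return a uniformly random unread broadcaster.
\item A private track differs from a common track only at its last vertex and in the in-list of its first vertex. That list has length $M$ in both cases, and a query to it returns a fresh pad. The last vertex has not been touched on any track entered from $u$, and all other entered tracks are common in both worlds.
\end{itemize}
In each case, a fresh label is uniform among the untouched hidden labels. We can thus couple the runs so that their histories agree until they halt or one of them has an accident. Hence
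\[\Pr[\text{$i$ is uncovered in world $u$}]\le2\delta+\Pr[\text{the run in world $0$ halts for $u$ without an accident}].\]

\emph{Averaging over $u$.} Consider a complete run in world $0$. If it halts for $u$ without an accident, then one of two things happens. Either it makes $L^2$ queries at the ports, the vertices $y_w$ and the bundle of the group of $u$. This can hold for at most $q/L^2$ groups, and so for at most $q/L$ ports. Or it makes $L$ out-neighbor queries to follow a track entered from $u$. A track is entered from at most one port, so this also holds for at most $q/L$ ports. Averaging over the candidates, $i$ is uncovered with probability at most $2\delta+4q/(LN)=O(c)+o(1)$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:hard}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Lemma~\ref{lem:easy} gives the bound on $\OPT$. Consider a deterministic algorithm that makes at most $q=cLN$ queries on the random instance. By Lemma~\ref{lem:uncover} and Markov's inequality, it leaves at least $\kappa/2$ indices covered with probability at least $0.98$.

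Fix the special ports, the labels and the list orders, where for each hub we fix an order on all its possible in-neighbors. Flipping $b_i$ changes only the lists of $h_i$ and of farm $i$. So, given the transcript and the uncovered bits, the other bits are independent and uniform. If there are at least $\kappa/2$ of them, each value of $|b|$ has conditional probability at most $\min\{1/2,\sqrt{2/\kappa}\}$.

Suppose that the output is correct for two values $w<w'$ of $|b|$. By Lemma~\ref{lem:value},
\[w'-w\le\eps(2a+w+w')<\eps(3\kappa-1).\]
If $\kappa=1$ or $3\eps\kappa\le1$, this is impossible, and the conditional success probability is at most $1/2$. Otherwise the output is correct for at most $6\eps\kappa$ values, and $\kappa\le1/(288\eps^2)$. The conditional success probability is then at most $6\eps\sqrt{2\kappa}\le1/2$. Overall, the algorithm succeeds with probability at most $0.52$.

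Now suppose that a good algorithm made at most $q/10$ expected queries on every instance of the family. Cut off after $q$ queries, it would succeed with probability at least $2/3-1/10>0.52$. Fixing its random bits gives a contradiction.
\end{proof}

\section{Extension to Order-Oblivious Competitors}\label{sec:oblivious}

A \emph{copy} of an instance is obtained by relabeling the vertices and reordering the lists. Let $\OPT^\circ(G,t)$ be the infimum, over good algorithms, of the maximum expected cost on a copy of $(G,t)$. Since $\OPT^\circ\ge\OPT$, our upper bound also holds against this benchmark. It remains tight up to logarithmic factors.

\begin{theorem}\label{thm:oblivious}
Let $n$ be a power of two with $1/(\alpha\eps)\le n^{1/100}$. For every good algorithm $A$, there is an instance $(G^\#,t)$ in $\cG$ with $\Theta(n)$ vertices and edges such that
\[Q_A(G^\#,t)=\Omega\Bigl(\frac K{\log^2n}\bigl(\OPT^\circ(G^\#,t)+n^{0.49}\bigr)\Bigr).\]
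\end{theorem}

\begin{proof}
We write the labels into the structure of the graph. Given $G$, add a complete binary tree with $n$ leaves, directed away from the root, and let the $v$-th leaf point to the vertex $v$ of $G$. Give every tree node one more out-edge, leading into its own directed cycle. This cycle has length $3$ for a right child and length $2$ otherwise. Call the result $G^\#$. Its order $n^\#=\Theta(n)$ depends only on $n$.

\paragraph{Hardness.}
The tree sends the same mass to every vertex of $G$. So $\pi_{G^\#}(t)=\chi\,\pi_G(t)$ for a number $\chi\in[n/n^\#,1]$ that depends only on $n$ and $\alpha$. A query to $G^\#$ can be answered with $O(1)$ queries to $G$. Thus $A$ yields a good algorithm for graphs of order $n$. By Theorem~\ref{thm:hard}, $Q_A(G^\#,t)=\Omega(KN)$ for some hard instance $G$, which we now fix. The degrees of $G^\#$ are $O(n^{0.51})$, so it lies in $\cG$.

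\paragraph{A test that uses labels.}
Extend the set $S$ of Lemma~\ref{lem:easy} by all tree nodes above its vertices. The frontier and the rewards do not change, so the same three tests give a good algorithm for the guess $G^\#$. The set $S$ and the walks now cost an extra factor $O(\log n)$, for a total of $O(N\log n)$ queries. None of the tests relies on the order of a list.

\paragraph{Recovering the labels.}
In a copy of $G^\#$, the tree nodes are exactly the vertices of out-degree $2$ or $3$. The added cycles can be recognized with $O(1)$ queries, because $G$ has no cycles of length $2$ or $3$. They distinguish left children from right children.

We can therefore compute the original label $\psi(v)$ of any vertex $v$ with $O(\log n)$ queries. From a tree node, climb to the root. From a cycle vertex, first go to its tree node. From a vertex of $G$ with in-degree at most $3$, first find its leaf in its in-list. The target is given. The remaining vertices are the $y_u$, the hubs and the first vertices of tracks. Each has a single out-neighbor, which has in-degree $1$ in $G$ and so determines its label.

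Conversely, we can find the vertex $\phi(w)$ with original label $w$ by descending from the root. To locate the root, take a port among the first three in-neighbors of $t$ and climb from its leaf.

\paragraph{Correctness on all inputs.}
On an arbitrary input $H$ of order $n^\#$, run these two deterministic procedures with a cutoff of $O(\log n)$ queries, letting both map target to target. Say that $v$ and $w$ are \emph{matched} if $\psi(v)=w$ and $\phi(w)=v$. Whatever $H$ is, the matched pairs form a partial bijection. Extend it to a bijection, and let $H'$ be the resulting relabeling of $H$.

We simulate the labeled test on $H'$, translating each query and each answer, and we reject if we meet an unmatched vertex or label. The simulation accepts $H$ with at most the probability that the test accepts $H'$. Since $H$ and $H'$ give their targets the same PageRank, the resulting algorithm is good. On a copy of $G^\#$, every vertex is matched and the test always passes. Hence $\OPT^\circ(G^\#,t)=O(N\log^2n)$.
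\end{proof}

\begin{thebibliography}{WWWY24}
\small
\bibitem[ABC$^+$08]{ABC08} R.~Andersen, C.~Borgs, J.~Chayes, J.~Hopcroft, V.~Mirrokni, and S.-H. Teng. Local computation of PageRank contributions. \emph{Internet Mathematics}, 2008.
\bibitem[ABC17]{ABC17} P.~Afshani, J.~Barbay, and T.~M. Chan. Instance-optimal geometric algorithms. \emph{J. ACM}, 2017.
\bibitem[ACL06]{ACL06} R.~Andersen, F.~Chung, and K.~Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem[ALNO07]{ALNO07} K.~Avrachenkov, N.~Litvak, D.~Nemirovsky, and N.~Osipova. Monte Carlo methods in PageRank computation: When one iteration is sufficient. \emph{SIAM J. Numer. Anal.}, 2007.
\bibitem[BGN23]{BGN23} O.~Ben-Eliezer, T.~Grossman, and M.~Naor. On the instance optimality of detecting collisions and subgraphs. arXiv:2312.10196, 2023.
\bibitem[BJT$^+$26]{BJT26} C.~Bertram, M.~V. Jensen, M.~Thorup, H.~Wang, and S.~Yan. Instance-optimality of single-pair Personalized PageRank. arXiv:2611.12198, 2026.
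\bibitem[BPP23]{BPP23} M.~Bressan, E.~Peserico, and L.~Pretto. Sublinear algorithms for local graph-centrality estimation. \emph{SIAM J. Comput.}, 2023.
\bibitem[CKP$^+$16]{CKP16} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In \emph{FOCS}, 2016.
\bibitem[CWY26]{CWY26} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem[FLN03]{FLN03} R.~Fagin, A.~Lotem, and M.~Naor. Optimal aggregation algorithms for middleware. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem[GKN20]{GKN20} T.~Grossman, I.~Komargodski, and M.~Naor. Instance complexity and unlabeled certificates in the decision tree model. In \emph{ITCS}, 2020.
\bibitem[HHR$^+$25]{HHR25} B.~Haeupler, R.~Hlad\'ik, V.~Rozho\v{n}, R.~E. Tarjan, and J.~T\v{e}tek. Bidirectional Dijkstra's algorithm is instance-optimal. In \emph{SOSA}, 2025.
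\bibitem[Kha59]{Kha59} R.~Z. Khas'minskii. On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory Probab. Appl.}, 1959.
\bibitem[LBG16]{LBG16} P.~Lofgren, S.~Banerjee, and A.~Goel. Personalized PageRank estimation and search: A bidirectional approach. In \emph{WSDM}, 2016.
\bibitem[LBGS14]{LBGS14} P.~Lofgren, S.~Banerjee, A.~Goel, and C.~Seshadhri. FAST-PPR: Scaling Personalized PageRank estimation for large graphs. In \emph{KDD}, 2014.
\bibitem[NRTT24]{NRTT24} S.~Narayanan, V.~Rozho\v{n}, J.~T\v{e}tek, and M.~Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. In \emph{FOCS}, 2024.
\bibitem[PBMW98]{PBMW98} L.~Page, S.~Brin, R.~Motwani, and T.~Winograd. The PageRank citation ranking: Bringing order to the web. Technical report, Stanford University, 1998.
\bibitem[TW25]{TW25} M.~Thorup and H.~Wang. Instance-optimality of bidirectional PageRank estimation. arXiv:2512.16087, 2025.
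\bibitem[TWWY26]{TWWY26} M.~Thorup, H.~Wang, Z.~Wei, and M.~Yang. PageRank centrality in directed graphs with bounded in-degree. In \emph{SODA}, 2026.
\bibitem[WWWY24]{WWWY24} H.~Wang, Z.~Wei, J.-R. Wen, and M.~Yang. Revisiting local computation of PageRank: Simple and optimal. In \emph{STOC}, 2024.
\end{thebibliography}

\end{document}
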